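# Steering diffusion models with quadratic rewards: the complexity of every reward

Claude

*Autonomous unpublished manuscript*

## Abstract

Steering a diffusion model means sampling from $p^\star(x)\propto p(x)\exp(\mathbf r(x))$, given a reward $\mathbf r$ and the scores of $p$. For quadratic rewards $\mathbf r(x)=x^\top Ax+b^\top x$, Moitra, Risteski and Rohatgi identified tractable and intractable regimes in terms of the rank and sign of $A$.

We determine the complexity of this task, in their exact-score model, for every quadratic reward. Scale $p$ to lie in the unit ball, let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $A$, and set
$$\Phi(A)=\sum_{i\le d/2}\log_+\frac{\lambda_i-\lambda_{d+1-i}}{i}.$$
We give a sampler that runs in time $e^{O(\Phi(A))}\mathrm{poly}(d,\|A\|,1/\epsilon)$. We prove, unconditionally and for each fixed $A$, that $e^{\Omega(\Phi(A))}$ exact score queries are necessary. Hence a polynomially bounded quadratic reward is tractable if and only if $\Phi(A)=O(\log d)$. Under the randomized Exponential Time Hypothesis, the same threshold holds for explicitly given base distributions. For linear inverse problems with at most $d/2$ measurements, the lower bound holds even for typical observations, and the exponent is of the order of the Shannon capacity of the measurement channel.

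## 1 Introduction

A pre-trained diffusion model is often used to sample from a distribution other than the one it was trained on. One may want samples that agree with a measurement, exhibit a rare feature, or score well under a preference model. These tasks can be posed as sampling from the *tilted distribution*
$$p^\star(x)\propto p(x)\exp(\mathbf r(x)),$$
where the reward $\mathbf r$ is known and the *base distribution* $p$ is available only through its scores.

Quadratic rewards $\mathbf r(x)=x^\top Ax+b^\top x$ are the basic case, since they include all linear inverse problems with Gaussian noise. Moitra, Risteski and Rohatgi [MRR26a] studied their complexity as a function of $A$. They gave polynomial-time algorithms for $A=0$ and for positive semi-definite $A$ of constant rank. They proved NP-hardness for certain positive semi-definite matrices of high rank, and for certain negative semi-definite matrices of rank one with exponentially large entries.

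These results do not classify most rewards. A blurring operator, for example, has full rank and a decaying spectrum, and it does not resemble the matrices that arise in reductions. In applications the reward is fixed by the task, so we ask: *given $A$, how expensive is it to steer an arbitrary diffusion model with it?*

### 1.1 Contributions

We answer this question up to a constant factor in the exponent. Suppose that $p$ is supported in the centered ball of radius $C_{\rm norm}$ and that $A$ is symmetric. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $C_{\rm norm}^2A$. Define the *spread* $s_1\ge s_2\ge\dots\ge0$ and the *capacity* $\Phi$ by
$$s_i:=\lambda_i-\lambda_{d+1-i}\quad(1\le i\le d/2),\qquad \Phi=\Phi(A):=\sum_{i\le d/2}\log_+\frac{s_i}{i}.\tag{1}$$
Note that $\Phi(A)=\Phi(-A)=\Phi(A+cI)$ for all $c\in\mathbb R$.

**Rewards of small capacity are tractable (Section 3).** Every quadratic tilt can be sampled to Wasserstein error $\epsilon$ in time $e^{O(\Phi)}\mathrm{poly}(d,C_{\rm norm},\|A\|,1/\epsilon)$. There is no condition on the rank or sign of $A$. One special case is a sampler for constant-rank negative semi-definite rewards with running time polynomial in $\|A\|$, which [MRR26a] considered unlikely to exist.

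**Every reward of large capacity is intractable (Section 4).** For each fixed $A$ and $b$, constant Wasserstein error requires $e^{\Omega(\Phi)}$ queries. The algorithm may be adaptive, randomized and computationally unbounded, and the oracle returns exact real numbers. Thus, when $C_{\rm norm}$ and $\|A\|$ are polynomially bounded,
$$\text{steering takes polynomial time}\iff\Phi(A)=O(\log d).$$

**Typical observations are just as hard (Section 5).** Consider posterior sampling from $y=Mx+\text{noise}$, for any fixed $M$ with at most $d/2$ rows. The lower bound holds even if $y$ is generated from the prior and the algorithm may fail on a tenth of the observations.

**Explicit base distributions have the same threshold (Section 6).** Suppose that $\Phi(A)=\omega(\log d)$. Under the randomized Exponential Time Hypothesis, steering takes super-polynomial time even when $p$ is given explicitly and its scores are easy to evaluate.

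The table gives some examples. The first three rows have $C_{\rm norm}=1$, and the second and third assume that $d$ is large enough to contain the relevant part of the spectrum.

| Reward | Order of $\Phi$, up to an additive constant |
|---|---|
| $r\le d/2$ nonzero eigenvalues, each $\pm\lambda$ | $r\log(1+\lambda/r)$ |
| eigenvalues $-\lambda i^{-a}$, for fixed $a>0$ | $\lambda^{1/(1+a)}$ |
| eigenvalues $-\lambda 2^{-i}$ | $\log^2\lambda$ |
| inpainting half the pixels, noise level $\sigma$, $C_{\rm norm}=\sqrt d$ | $d\log(1+\sigma^{-2})$ |

For instance, the third row with $\lambda=d$ has complexity $d^{\Theta(\log d)}$.

The lower bounds rest on one observation. Across *any* orthogonal splitting of $\mathbb R^d$, the Gaussian kernel in a score query factors. If we view $p$ as a matrix indexed by the two halves, a score query therefore amounts to two matrix-vector products. We choose a splitting at $45^\circ$ to the eigenvectors of $A$. The reward then selects the diagonal of this matrix, with strength given by the spread. Finally, we show that matrix-vector products cannot quickly locate a diagonal entry among noisy off-diagonal entries.

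### 1.2 Related work

The closest work is [MRR26a] and its sequel [MRR26b], which handles convex Lipschitz rewards of a few linear forms. Both build positive mixtures of linear tilts. Our algorithm also starts from linear tilts and, like that of [MRR26b], ends with rejection sampling. It differs in using *signed* combinations of tilts. The fact that negative isotropic quadratic tilts have closed-form scores appears in [McD26].

Gupta et al. [GJP+24] showed that posterior sampling with typical observations is intractable if one-way functions exist. Under a stronger assumption, they showed that rejection sampling is essentially optimal in the worst case. Bruna and Han [BH24] obtained hardness from Ising models, along with an algorithm under conditions on the prior and the measurement operator. These hardness results, like those of [MRR26a], are conditional and concern particular families of matrices. Xun and Price [XP26] prove query lower bounds for untilted sampling from approximate scores. For the uniform base distribution on the hypercube, spectral conditions on $A$ were studied by Koehler, Lee and Risteski [KLR22].

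Several of our tools come from elsewhere. The vector $(s_i)$ is the spectral spread of Knyazev and Argentati [KA10]. Bounding adaptive linear measurements by a Gaussian chain rule is a standard idea; see [ACD13] for sparse recovery and [SER18, SWYZ19] for lower bounds on matrix-vector queries. In our setting the diagonal carries no noise, which requires an additional argument. Section 6 follows the pattern of Grohe's dichotomy [Gro07], which embeds clique problems into any family of unbounded width.

## 2 Preliminaries and notation

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathsf W_2$ for the Wasserstein-2 distance. Logarithms are natural, and $\log_+=\max(\log,0)$. We put $\bar d=\lfloor d/2\rfloor$ and $\|\alpha\|_S^2=\sum_is_i\alpha_i^2$ for $\alpha\in\mathbb R^{\bar d}$.

**Formal setting.** We use the two assumptions of [MRR26a]. Let $p_\sigma$ be the law of $\sqrt{1-\sigma^2}X+\sigma Z$, where $X\sim p$ and $Z\sim\mathcal N(0,I_d)$ are independent.

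**Assumption 2.1 (Boundedness).** Every $x\in\mathrm{supp}(p)$ satisfies $|x|\le C_{\rm norm}$.

**Assumption 2.2 (Score oracle).** The algorithm may query the exact value of $\nabla\log p_\sigma(z)$, for any $z\in\mathbb R^d$ and $\sigma\in(0,1)$.

It is convenient to reparametrize the oracle. For $v\in\mathbb R^d$ and $t\ge0$, let
$$p_{v,t}(x)\propto p(x)e^{\langle v,x\rangle-t|x|^2/2},\qquad m_p(v,t):=\mathbb E_{p_{v,t}}[x].$$
With $a=\sqrt{1-\sigma^2}$, Tweedie's formula reads
$$\sigma^2\nabla\log p_\sigma(z)=a\,m_p(az/\sigma^2,a^2/\sigma^2)-z.$$
So a score query is equivalent to an evaluation of the *denoiser* $m_p(v,t)$ at some $t>0$.

The denoiser of $X/C$ is $C^{-1}m_p(v/C,t/C^2)$. We may therefore rescale, and **from now on we take $C_{\rm norm}=1$**. For the running time in Section 3, we count oracle calls, real arithmetic operations, elementary functions, Gaussian draws, and one eigendecomposition of $A$.

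The next two lemmas are proved in Appendix A. The first collects the properties of $\Phi$ that we need.

**Lemma 2.3.** Let $K\ge2\Phi+2$.

1. At most $K$ indices have $s_i>K$, and $\sum_i\log_+(s_i/K)\le\Phi$.
2. The maximum of $\sum_i\log(1+s_i\pi_i)$ over $\pi\ge0$ with $\sum_i\pi_i\le1$ lies in $[\Phi/3,\,3\Phi+2]$.

Part 2 explains the name. Up to a factor of two, this maximum is the Shannon capacity of parallel Gaussian channels with power gains $s_i$ and unit total power.

The second lemma is a version of the standard guarantee for diffusion sampling [CCL+23].

**Lemma 2.4.** Let $q$ be supported in the unit ball, and let $1/\delta$ be a positive integer. Suppose that $|\widehat m(v,t)-m_q(v,t)|\le\delta^3/\sqrt d$ for all $v$ and all $t>0$. With at most $d/\delta^6$ evaluations of $\widehat m$ and $\mathrm{poly}(d,1/\delta)$ further time, one can sample from a law $\widehat q$ on the unit ball with $\mathsf W_2(\widehat q,q)\le4\delta$.

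## 3 Steering with rewards of small capacity is tractable

**Theorem 3.1.** Let $A$ be symmetric, $b\in\mathbb R^d$ and $\epsilon\in(0,1)$. For every $p$ supported in the unit ball, the output of Algorithm 1 has a law $\nu$ with $\mathsf W_2(\nu,p^\star)\le\epsilon$. The running time is
$$e^{O(\Phi(A))}\cdot\mathrm{poly}(d,1+\|A\|,1/\epsilon).$$

Throughout this section we set
$$K:=2\Phi+2+\log\frac{d(1+\|A\|)}{\epsilon},\qquad\eta:=e^{-24K}.$$
The claimed running time is then $e^{O(K)}$.

Let $c=\lambda_{\lceil d/2\rceil}$ be a median eigenvalue. Split $A-cI=A_1+A_2$ spectrally, where $A_1$ keeps the eigenvalues of magnitude greater than $K$. Then $\|A_2\|\le K$, so rejection sampling can handle $A_2$. The main task is to tilt by
$$\mathbf r_0(x):=c|x|^2+x^\top A_1x.$$

> **Algorithm 1: QuadTiltSampler**
>
> 1. Construct the approximation $g$ of $e^{\mathbf r_0}$ from Lemma 3.2.
> 2. Define $\widehat m(v,t)$ by evaluating (3) below, using Lemma 3.3.
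> 3. Draw $x$ by Lemma 2.4, with denoiser $\widehat m$ and $\delta=1/\lceil e^{7K}\rceil$.
> 4. Return $x$ with probability $\exp(x^\top A_2x-K)$. Otherwise go to step 3. After $\lceil e^{4K}\rceil$ rejections, return $0$.

### 3.1 A signed combination of small tilts

The key step is to approximate $e^{\mathbf r_0}$ multiplicatively by a short combination of the kernels that the oracle provides.

**Lemma 3.2.** In time $e^{O(K)}$ one can construct
$$g(x)=\sum_{\iota\in\mathcal I}a_\iota\,e^{\langle u_\iota,x\rangle-\tau_\iota|x|^2/2}$$
such that $e^{-\eta}\le g\,e^{-\mathbf r_0}\le e^{\eta}$ on the unit ball. Here $a_\iota\in\mathbb R$, $\tau_\iota\ge0$ and $|u_\iota|+\tau_\iota\le1/20$. Both $|\mathcal I|$ and $\log\sum_\iota|a_\iota|$ are at most $e^{O(K)}$.

*Proof.* Write $x^\top A_1x=\sum_i\mu_iy_i^2$ in orthonormal eigencoordinates, with all $|\mu_i|>K$. For $j\ge1$, put $\Lambda_j=2^jK$, and let group $j$ consist of the $r_j$ indices with $|\mu_i|\in(\Lambda_j/2,\Lambda_j]$. We discard empty groups.

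Since $c$ is a median, both $|\lambda_i-c|$ and $|\lambda_{d+1-i}-c|$ are at most $s_i$. Lemma 2.3 therefore gives
$$\sum_{j\ge1}jr_j\le\sum_i\Big(1+\log_2\frac{|\mu_i|}K\Big)\le2K+\frac{2\Phi}{\log2}\le4K.\tag{2}$$
We treat $c|x|^2$ as group $0$, with $\Lambda_0=K+|c|$. Let $\Lambda=\sum_j\Lambda_j$, so that $\Lambda\le K+9\|A\|$, and let $h=\eta/(10\Lambda)$. Define
$$Q_0=c\,\frac{1-e^{-h|x|^2}}h,\qquad Q_j=\sum_{i\in\text{group }j}\mu_i\Big(\frac{e^{hy_i}-1}h\Big)^2,\qquad g=\prod_jT_{D_j}(Q_j),$$
where $T_D$ is the degree-$D$ Taylor polynomial of the exponential and $D_j=\lceil30\Lambda_j\rceil$.

*Accuracy.* On the unit ball, the square in $Q_j$ differs from $y_i^2$ by at most $3hy_i^2$. The fraction in $Q_0$ differs from $|x|^2$ by at most $h$. Hence $|Q_j|\le2\Lambda_j$ and $|\sum_jQ_j-\mathbf r_0|\le3h\Lambda=0.3\eta$. For $|z|\le2\Lambda_j$,
$$|T_{D_j}(z)e^{-z}-1|\le e^{2|z|}\Big(\frac{e|z|}{D_j+1}\Big)^{D_j+1}\le e^{-26\Lambda_j}.$$
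These errors sum to at most $2e^{-26K}\le\eta/10$. This proves the approximation guarantee.

*Size.* For $j\ge1$, the factor $T_{D_j}(Q_j)$ is a polynomial of total degree at most $2D_j$ in the $r_j$ quantities $e^{hy_i}$. It has at most $\binom{2D_j+r_j}{r_j}$ terms. For any $\theta>0$, the binomial theorem gives
$$\binom{D+r}r\le(1+\theta)^{D+r}\theta^{-r}\le e^{\theta D}(1+1/\theta)^r.$$
Taking $\theta=4^{-j}$ yields
$$\log\binom{2D_j+r_j}{r_j}\le62K2^{-j}+2jr_j.$$
By (2), these bounds sum to at most $70K$. The factor for group $0$ has $D_0+1=e^{O(K)}$ terms. So $|\mathcal I|=e^{O(K)}$, and expanding the product takes time $e^{O(K)}$.

Every term satisfies $\tau_\iota\ge0$ and $|u_\iota|+\tau_\iota\le2h\sum_jD_j\le7\eta\le1/20$. Finally, the sum of absolute values of coefficients is submultiplicative, and it is at most $4d\Lambda/h^2$ for each $Q_j$. Thus $\log\sum_\iota|a_\iota|=O(\Lambda\log(d\Lambda/h))=e^{O(K)}$. ∎

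### 3.2 Computing normalization constants to high precision

The terms of $g$ cancel almost completely, so Monte Carlo estimates of their expectations are too coarse. We use analyticity instead.

**Lemma 3.3.** Let $v\in\mathbb R^d$, $t>0$, $\tau\ge0$ and $|u|+\tau\le1/20$. For any $B\ge1$, the quantity
$$Z_{v,t}(u,\tau):=\mathbb E_{p_{v,t}}\big[e^{\langle u,x\rangle-\tau|x|^2/2}\big]$$
can be computed deterministically to additive error $e^{-B}$ in time $\mathrm{poly}(d,B)$.

*Proof.* Put $\ell(x)=\langle u,x\rangle-\tau|x|^2/2$, $G(z)=\mathbb E_{p_{v,t}}[e^{z\ell}]$ and $\gamma=G'/G$. Then $\log Z_{v,t}(u,\tau)=\int_0^1\gamma(z)\,dz$.

For complex $|z|\le10$ we have $|G(z)-1|\le e^{1/2}-1$ and $|G'(z)|\le e^{1/2}/20$. So $\gamma$ is holomorphic on this disc, with $|\gamma|\le1$. By Cauchy's estimate and the Lagrange remainder formula, the interpolant of $\gamma$ at $0,1/n,\dots,1$ is within $9^{-n}$ of $\gamma$ on $[0,1]$. Errors at the nodes are amplified by a factor of at most
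$$\sum_{j=0}^n\frac{n^n}{j!(n-j)!}\le6^n.$$
Node values with error $54^{-n}$ therefore determine the integral to error $2\cdot9^{-n}$.

At a node $z$, let $m=m_p(v+zu,t+z\tau)$. The Jacobian of $m_p$ in its first argument is the covariance matrix, so
$$\gamma(z)=\langle u,m\rangle-\frac\tau2\Big(|m|^2+\sum_i\partial_{v_i}m_i\Big).$$
Each $\partial^2_{v_i}m_i$ is a third central moment and has magnitude at most $8$. Forward differences with step $54^{-n}/d$ thus give $\gamma(z)$ to the required accuracy, using $d+1$ queries. It suffices to take $n=\lceil B\rceil+1$. ∎

### 3.3 Analysis of QuadTiltSampler

**Proof of Theorem 3.1.** Let $q(x)\propto p(x)e^{\mathbf r_0(x)+\langle b,x\rangle}$. Then $m_q(v,t)$ is the mean of $p_{v+b,t}$ reweighted by $e^{\mathbf r_0}$. Reweighting by $g$ instead changes this mean by at most $e^{2\eta}-1\le3\eta$, and gives
$$\frac{\sum_\iota a_\iota Z_{v+b,t}(u_\iota,\tau_\iota)\,m_p(v+b+u_\iota,\,t+\tau_\iota)}{\sum_\iota a_\iota Z_{v+b,t}(u_\iota,\tau_\iota)}.\tag{3}$$
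The denominator is an expectation of $g$, so it is at least $e^{-\Lambda-1}$. Applying Lemma 3.3 with $B=\log\sum_\iota|a_\iota|+\Lambda+24K+3$ evaluates (3) to error $\eta$ in time $e^{O(K)}$.

Thus $|\widehat m-m_q|\le4\eta\le\delta^3/\sqrt d$. By Lemma 2.4, step 3 takes time $e^{O(K)}$ and samples from a law $\widehat q$ with $\mathsf W_2(\widehat q,q)\le4\delta$.

On the unit ball, the acceptance probability $w(x)=\exp(x^\top A_2x-K)$ lies in $[e^{-2K},1]$ and is $2K$-Lipschitz. Moreover, $p^\star\propto qw$. Let $\nu'\propto\widehat qw$. For any 1-Lipschitz $f$ with $f(0)=0$,
$$|\mathbb E_{\nu'}f-\mathbb E_{p^\star}f|\le e^{2K}\Big(|\mathbb E_{\widehat q}fw-\mathbb E_qfw|+|\mathbb E_{\widehat q}w-\mathbb E_qw|\Big)\le4\delta(4K+1)e^{2K}.$$
This bounds $\mathsf W_1(\nu',p^\star)$. On the unit ball $\mathsf W_2^2\le2\mathsf W_1$, so $\mathsf W_2(\nu',p^\star)\le e^{-K}/2\le\epsilon/2$.

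The output has law $\nu'$ unless every trial is rejected. That event has probability at most $\exp(-e^{2K})$, and it adds at most $\epsilon/2$ to the error. The total time is $e^{O(K)}$. ∎

## 4 Steering with any reward of large capacity is hard

**Theorem 4.1.** There are absolute constants $c_0,C_0>0$ with the following property. Fix any $d$, any symmetric $A\in\mathbb R^{d\times d}$ with $\Phi(A)\ge C_0$, and any $b$. Suppose that a randomized algorithm makes at most $Q$ exact score queries, and that its output is within $1/20$ of $p^\star$ in $\mathsf W_2$ for every $p$ supported in the unit ball. Then $Q\ge e^{c_0\Phi(A)}$.

### 4.1 A splitting that factors the oracle

Fix an orthonormal eigenbasis of $A$. For $i\le\bar d$, let $u_i^+$ and $u_i^-$ be the basis vectors for $\lambda_i$ and $\lambda_{d+1-i}$. For $\alpha,\beta\in\mathbb R^{\bar d}$, define
$$x(\alpha,\beta):=\sum_i\Big(\frac{\alpha_i+\beta_i}2\,u_i^++\frac{\alpha_i-\beta_i}2\,u_i^-\Big).$$
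Then $x(\alpha,0)\perp x(0,\beta)$ and $|x(\alpha,\beta)|^2=(|\alpha|^2+|\beta|^2)/2$. Consequently, every kernel $e^{\langle v,x\rangle-t|x|^2/2}$ is a function of $\alpha$ times a function of $\beta$.

The reward, in contrast, couples the two halves:
$$\mathbf r(x(\alpha,\beta))=\varphi(\alpha)+\psi(\beta)-\tfrac14\|\alpha-\beta\|_S^2.\tag{4}$$
Here $\varphi(\alpha)=\frac12\sum_i\lambda_i\alpha_i^2+\langle b,x(\alpha,0)\rangle$ and $\psi(\beta)=\frac12\sum_i\lambda_i\beta_i^2+\langle b,x(0,\beta)\rangle$.

The last term of (4) is a soft test of the equality $\alpha=\beta$. The following lemma shows that it can compare strings of $\Omega(\Phi)$ bits.

**Lemma 4.2.** Let $\Gamma\ge1$, and let $N$ be an integer with $1\le N\le\Phi/(180\Gamma)$. There is a linear map $E:\mathbb R^N\to\mathbb R^{\bar d}$ such that:

1. $|Ez|\le1$ for $z\in\{0,1\}^N$.
2. $\|Ez\|_S^2\ge\Gamma\,|\mathrm{supp}(z)|$ for $z\in\{-2,\dots,2\}^N$.
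3. $|Ez|\ge1/3$ for $z\in\{-2,\dots,2\}^N$ with $z_1\ne0$.
4. Each of $z_2,\dots,z_N$ affects only one coordinate of $Ez$, and each coordinate is affected by at most $\log s_1$ of them.

*Proof.* Let $k$ be the largest index with $s_k\ge162\Gamma k$, or $0$ if there is none. For $i\le k$, let $n_i=\lfloor\log_{18}(s_i/(9\Gamma k))\rfloor\ge1$. Put $H=\sum_{i\le k}n_i\ge k$.

We use the bound $T^j/j!\le e^T$ twice. First,
$$\sum_{i\le k}\log\frac{s_i}i\le6H+\log\frac{(9\Gamma k)^k}{k!}\le6H+9\Gamma k.$$
Second, every $i>k$ has $s_i<162\Gamma(k+1)$, so these indices contribute at most $162\Gamma(k+1)$ to $\Phi$. Therefore $\Phi\le177\Gamma(H+1)$. It follows that $N<H+1$, and in particular $k\ge1$. It suffices to construct a map with $H+1$ inputs and set the surplus inputs to zero.

Call the inputs $z_1$ and $z_{i,j}$, for $i\le k$ and $j\le n_i$. Define
$$(Ez)_i=\frac1{3\sqrt k}\Big(2z_1+\sum_{j=1}^{n_i}3^{-j}z_{i,j}\Big)\quad\text{for }i\le k,$$
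and set the other coordinates to zero. Parts 1 and 4 follow directly.

Now let the entries of $z$ lie in $\{-2,\dots,2\}$. The inner sum has magnitude less than $1$. If $z_1\ne0$, each parenthesis therefore has magnitude at least $1$. This gives part 3, and also
$$\|Ez\|_S^2\ge\Gamma\sum_{i\le k}18^{n_i}\ge\Gamma(H+1).$$
Suppose instead that $z_1=0$. If some $z_{i,j}\ne0$, the inner sum for coordinate $i$ is a nonzero multiple of $3^{-n_i}$, because its last nonzero digit is not divisible by $3$. That coordinate contributes at least $s_i9^{-n_i}/(9k)\ge\Gamma2^{n_i}\ge\Gamma n_i$. This proves part 2. ∎

### 4.2 Matrix-vector products cannot find a diagonal entry

Let $\Xi$ be an $L\times L$ matrix with zero diagonal and independent $\mathcal N(0,1)$ entries off the diagonal. In one *round* of access to a matrix $W$, an algorithm chooses $f,g\in\mathbb R^L$ and receives $W^\top f$ and $Wg$ exactly.

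**Lemma 4.3.** Fix an adaptive randomized algorithm that uses at most $Q$ rounds. Let $P_0$ be its output law when $W=\Xi$, and let $P_i$ be its output law when $W=\Xi+\zeta e_ie_i^\top$, where $\zeta>0$. Then
$$\frac1L\sum_{i=1}^L\mathsf{TV}(P_i,P_0)\le\zeta+\frac{8Q}L.$$

*Proof.* By conditioning on the random seed, we may assume that the algorithm is deterministic. Let $\mathcal F$ and $\mathcal G$ be the spans of the vectors $f$ and $g$ queried so far. The algorithm has learned $\langle R,W\rangle$ for all $R$ in
$$\mathcal V=\mathrm{span}\{fe_j^\top,\ e_jg^\top:\ f\in\mathcal F,\ g\in\mathcal G,\ j\in[L]\}.$$
Call $i$ *hidden* if there is a matrix $D$ with zero diagonal such that
$$\|D\|_F\le2\quad\text{and}\quad R_{ii}=\langle R,D\rangle\ \text{ for all }R\in\mathcal V.\tag{5}$$
Otherwise call $i$ *exposed*. An exposed index stays exposed as $\mathcal V$ grows.

*At most $8Q$ indices are exposed.* For $J\subseteq[L]$, let $\Pi$ be the orthogonal projection of $\mathbb R^J$ onto the space of restrictions $\{f|_J:f\in\mathcal F\}$. Call $i\in J$ *heavy for $(\mathcal F,J)$* if $\Pi_{ii}>1/2$. Since $\mathrm{tr}\,\Pi\le Q$, at most $2Q$ indices are heavy. If $i\in J$ is not heavy, then the vector
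$$u=\frac{e_i-\Pi e_i}{1-\Pi_{ii}}$$
is supported on $J$, is orthogonal to $\mathcal F$, and satisfies $u_i=1$ and $|u|^2\le2$.

Suppose that $i$ is heavy for neither $(\mathcal F,J\cup\{i\})$ nor $(\mathcal G,J^c\cup\{i\})$. We obtain such vectors $u\perp\mathcal F$ and $w\perp\mathcal G$, whose supports meet only at $i$. Then $uw^\top\perp\mathcal V$. The matrix $D=e_ie_i^\top-uw^\top$ has zero diagonal and satisfies (5), so $i$ is hidden.

Now choose $J$ uniformly at random. The set $J\cup\{i\}$ is independent of the event $i\in J$, so
$$\sum_i\Pr[i\text{ is heavy for }(\mathcal F,J\cup\{i\})]=2\,\mathbb E\,\#\{i\in J\text{ heavy for }(\mathcal F,J)\}\le4Q.$$
The same bound holds for $\mathcal G$ and $J^c$. An exposed index is heavy in one of these two senses for every $J$, which proves the claim.

*A hidden index reveals little.* Fix $i$, and stop the algorithm just before any round that would expose $i$. Regard each round as $2L$ scalar measurements $\langle R,W\rangle$. Apply Gram–Schmidt to the successive matrices $R$, using the inner product of their off-diagonal parts.

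If a residual has zero off-diagonal part, then its $(i,i)$ entry is also zero by (5). The corresponding measurement is then the same function of earlier answers under both hypotheses, and we discard it.

Otherwise, let $R^{(s)}$ be the normalized residual. Given the past, the new answer is equivalent to $\langle R^{(s)},W\rangle$. The off-diagonal part of $R^{(s)}$ is a unit vector that is determined by the past and orthogonal to its predecessors. So the conditional law of this quantity is $\mathcal N(0,1)$ when $W=\Xi$, and $\mathcal N(\zeta R^{(s)}_{ii},1)$ under the other hypothesis.

Along any stopped transcript, take $D$ from (5) for the final space $\mathcal V$. Bessel's inequality gives
$$\sum_s\big(R_{ii}^{(s)}\big)^2=\sum_s\langle R^{(s)},D\rangle^2\le4.$$
By the chain rule, the KL divergence between the two stopped transcripts is at most $2\zeta^2$. By Pinsker's inequality, they can be coupled to agree with probability at least $1-\zeta$. Hence
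$$\mathsf{TV}(P_i,P_0)\le\zeta+\Pr_{W=\Xi}[i\text{ is exposed at the end of the full run}].$$
Averaging over $i$ completes the proof. ∎

We next translate this bound to score queries. Let $L$ be even, let $\alpha_1,\dots,\alpha_L,\beta_1,\dots,\beta_L$ lie in the unit ball of $\mathbb R^{\bar d}$, and write $x_{ij}=x(\alpha_i,\beta_j)$. Fix positive numbers $\kappa_i,\kappa'_j$ and a finite measure $\rho$ on the unit ball of $\mathbb R^d$. Draw $\Xi$ as above and, independently, a uniform index $I\in[L]$. Set
$$W=L(\mathbf 1\mathbf 1^\top-\mathrm{Id})+\Xi+\tfrac1{10}e_Ie_I^\top,\qquad p\propto\rho+\sum_{i,j}\kappa_i\kappa'_jW_{ij}\,\delta_{x_{ij}}.\tag{6}$$
This defines a probability distribution on the event $\mathcal E=\{\max_{i,j}|\Xi_{ij}|\le L\}$.

**Lemma 4.4.** Suppose that $|x_{ii}-x_{jj}|\ge1/3$ whenever $i$ and $j$ have opposite parity. If an algorithm makes at most $Q$ score queries to (6) and outputs $\tilde x$, then
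$$\Pr\big[\mathcal E\text{ and }|\tilde x-x_{II}|<1/6\big]\le0.6+8Q/L.$$

*Proof.* For each query $(v,t)$, there are known vectors $f,g$ with $\kappa_i\kappa'_je^{\langle v,x_{ij}\rangle-t|x_{ij}|^2/2}=f_ig_j$. Apart from the known contributions of $\rho$, the denominator of $m_p(v,t)$ is $f^\top Wg$ and its numerator is
$$\sum_if_i\,(Wg)_i\,x(\alpha_i,0)+\sum_jg_j\,(W^\top f)_j\,x(0,\beta_j).$$
The first term of $W$ is known. So one round of access to $\Xi+\frac1{10}e_Ie_I^\top$ answers the query. For matrices that do not define a valid input, we cap the simulation at $Q$ rounds and complete it arbitrarily.

Under $P_0$, the output is independent of $I$. Any point is at distance less than $1/6$ from at most half of the $x_{ii}$, so the success probability under $P_0$ is at most $1/2$. Now apply Lemma 4.3 with $\zeta=1/10$. ∎

### 4.3 The hard distribution

The following parameters are used here and in Section 5. Let $\Gamma=3200$, and let $n$ be the largest integer with $2n+1\le\Phi/(180\Gamma)$. Take $E:\mathbb R\times\mathbb R^n\times\mathbb R^n\to\mathbb R^{\bar d}$ from Lemma 4.2, and put $L=2^{\lfloor n/400\rfloor}$. The notation $o(1)$ refers to $n\to\infty$, and we can make $n$ large by increasing $C_0$.

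Fix *labels* $\theta_1,\dots,\theta_L\in\{0,1\}^n$ such that
$$\#\{\ell:\theta_i(\ell)=0,\ \theta_j(\ell)=1\}\ge n/5\quad\text{for all }i\ne j.\tag{7}$$
Such labels exist. By Hoeffding's inequality, random labels violate (7) with probability at most $L^2e^{-n/200}<1$.

**Proof of Theorem 4.1.** Use (6) with
$$\rho=0,\qquad\alpha_i=\beta_i=E(i\bmod2,\ \theta_i,\ 0),\qquad\kappa_i=e^{-\varphi(\alpha_i)},\qquad\kappa_j'=e^{-\psi(\beta_j)}.$$
By parts 1 and 3 of Lemma 4.2, the hypotheses of Lemma 4.4 hold. By (4),
$$p^\star(x_{ij})\propto W_{ij}\exp\big(-\tfrac14\|\alpha_i-\alpha_j\|_S^2\big).$$
The point $x_{II}$ has weight $1/10$, and the other diagonal points have weight zero. On $\mathcal E$, part 2 of Lemma 4.2 and (7) bound the total off-diagonal weight by $2L^3e^{-\Gamma n/10}=o(1)$. So $p^\star(x_{II})=1-o(1)$.

The Wasserstein guarantee and Markov's inequality now show that $|\tilde x-x_{II}|<1/6$ with probability at least $1-36/400-o(1)$. Since $\Pr[\mathcal E]=1-o(1)$, Lemma 4.4 gives
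$$0.91-o(1)\le0.6+8Q/L.$$
Hence $Q\ge L/30=e^{\Omega(\Phi)}$. ∎

**Remark 4.5.** The bound also holds if the oracle can return exact densities $p_\sigma(z)$, or exact samples from $p_{v,t}$. A density needs one extra round, for the total mass. A sample needs one round for the row marginals and one for the selected row.

## 5 Posterior sampling with typical observations is hard

In the preceding construction, the target is a very rare event under the base distribution. In an inverse problem, the observation is generated from the prior, so one might hope that such instances do not arise. We show that this restriction does not help.

Let $X\sim p$ and $y=MX+\xi$, where $\xi\sim\mathcal N(0,I_m)$. The noise level is absorbed into $M$. The posterior $p(\cdot\mid y)$ is the quadratic tilt with $A=-\frac12M^\top M$ and $b=M^\top y$.

**Theorem 5.1.** There are absolute constants $c_0,C_0>0$ with the following property. Fix any $M\in\mathbb R^{m\times d}$ with $m\le d/2$ and $\Phi=\Phi(-\frac12M^\top M)\ge C_0$. Consider an algorithm that receives $y$ and makes at most $Q$ exact score queries. Suppose that for every $p$ on the unit ball, with probability at least $0.9$ over $y$, its output law is within $1/20$ of $p(\cdot\mid y)$ in $\mathsf W_2$. Then $Q\ge e^{c_0\Phi}$.

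Here $s_i=\sigma_i(M)^2/2$. By Lemma 2.3, $\Phi$ is within a constant factor of the Shannon capacity of the channel $x\mapsto Mx+\xi$ at unit input power. Theorem 3.1 gives a matching upper bound for every $y$.

We will plant one hidden point for each of many possible observations. Each planted point needs its own matrix of off-diagonal points, which we call *masks*. The masks must also have little total mass, so that a typical sample is a planted point. We achieve both by letting many observations share the same masks.

**Proof of Theorem 5.1.** Since $m\le d/2$, every $u_i^+$ lies in $\ker M$. Thus $Mx(\alpha,\beta)$ depends only on $\alpha-\beta$, and
$$|Mx(\alpha,\beta)|^2=\tfrac12\|\alpha-\beta\|_S^2.\tag{8}$$

*Construction.* By the Gilbert–Varshamov bound, there is a code $\mathcal W\subseteq\{0,1\}^n$ with $|\mathcal W|\ge2^{0.9n}$ and distance at least $n/100$. Write $\circ$ for the entrywise product. For $w\in\mathcal W$, define
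$$\alpha_i^w=E(i\bmod2,\ \theta_i,\ w\circ\theta_i),\qquad\beta_j^w=E\big(j\bmod2,\ \theta_j,\ \mathbf 1-w\circ(\mathbf 1-\theta_j)\big),$$
and let $x_{ij}^w=x(\alpha_i^w,\beta_j^w)$. The map $E$ is injective on binary strings, so the point $x_{ij}^w$ determines $(i,j)$.

We have $\alpha_i^w-\beta_i^w=E(0,0,w-\mathbf 1)$. Hence $Mx_{ii}^w$ does not depend on $i$.

The masks are the points $x_{ij}^w$ with $i\ne j$. By (7), such a point ignores at least $n/5$ coordinates of $w$. So there are at most $L^22^{0.8n}$ distinct masks.

Give each distinct mask an independent weight $L+\mathcal N(0,1)$. For each $w\in\mathcal W$, choose an independent uniform $I(w)\in[L]$, and give weight $1/10$ to the *planted point* $x^w_{I(w)I(w)}$. Let $p$ be proportional to these weights. With probability $1-o(1)$, all mask weights lie in $[0,2L]$.

*A posterior sampler recovers $X$.* Fix a realization whose mask weights lie in $[0,2L]$. The masks have total probability at most $20L^32^{-0.1n}=o(1)$.

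Let $X$ be a planted point, and let $x'$ be any other point of the support. Their values of $\alpha-\beta$ differ by $Ez$, for some $z$ with entries in $\{-2,\dots,2\}$. This $z$ has at least $n/100$ nonzero entries. If $x'$ is planted, that follows from the distance of $\mathcal W$. If $x'$ is a mask, it follows from (7). By (8) and Lemma 4.2,
$$|M(X-x')|^2\ge\Gamma n/200=16n.$$
The support has at most $2^{n+1}$ points, and $p(x')/p(X)\le20L$. Therefore
$$\mathbb E_\xi\big[1-p(X\mid y)\big]\le\sum_{x'\ne X}\mathbb E_\xi\sqrt{\frac{p(x'\mid y)}{p(X\mid y)}}=\sum_{x'\ne X}\sqrt{\frac{p(x')}{p(X)}}\,e^{-|M(X-x')|^2/8}=o(1).$$
So with probability $1-o(1)$, $X$ is planted and an exact posterior sample equals $X$. The algorithm's guarantee then implies that $X$ is planted and $|\tilde x-X|<1/6$ with probability at least $1-0.1-0.09-o(1)$.

*Recovering $X$ needs many queries.* Given that $X$ is planted, its codeword is uniform in $\mathcal W$. Average over the random choice of $p$. We find a fixed $w$ such that, when $X$ is the planted point of $w$, the weights are in range and the algorithm succeeds with probability at least $0.81-o(1)$.

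For this $w$, the observation $y$ is independent of $p$, and in particular of $I(w)$. Condition on $y$, on all other planted points, and on the weights of all masks outside $\{x_{ij}^w\}_{i\ne j}$. The remaining randomness has exactly the form (6), with $\kappa_i=\kappa'_j=1$. The separation hypothesis of Lemma 4.4 holds by part 3 of Lemma 4.2. Thus
$$0.81-o(1)\le0.6+8Q/L,$$
and $Q\ge L/40=e^{\Omega(\Phi)}$. ∎

## 6 Steering explicit base distributions is hard above the same threshold

The distributions in Sections 4 and 5 have long descriptions. We now show that the threshold $\Phi=O(\log d)$ persists when the algorithm is handed a short description of $p$.

Call $p$ *explicit* if it is the law of a sum of independent random vectors that lie in mutually orthogonal subspaces, where each vector is specified by a list of rational points and rational unnormalized log-weights. Under $p_{v,t}$ the summands remain independent. The denoiser is therefore a sum of finite weighted averages, and it can be evaluated in polynomial time.

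**Theorem 6.1.** Let $(A_d)$ be a sequence of rational symmetric $d\times d$ matrices, computable in time $\mathrm{poly}(d)$, with $\|A_d\|\le\mathrm{poly}(d)$ and $\Phi(A_d)/\log d\to\infty$. Suppose that a randomized algorithm steers every explicit $p$ on the unit ball with the reward $x^\top A_dx$, to $\mathsf W_2$ error $\epsilon$, in time polynomial in $1/\epsilon$ and the input length.

Then there is a constant $a$ such that, for every fixed $k$, $k$-CLIQUE on $d$-vertex graphs has a randomized $O_k(d^a)$-time algorithm. This contradicts the randomized Exponential Time Hypothesis, by the standard reduction [CHKX06].

*Proof.* Fix $k\ge2$ and a graph on $[d]$ with at least one edge, where $d$ is large. Put $\ell=6\lceil\log_2d\rceil$. Greedily construct $d$ codewords in $\{0,1\}^\ell$ with pairwise distance at least $\ell/4$, one for each vertex.

Apply Lemma 4.2 with $\Gamma=4k^2$ and $N=\lfloor\Phi/(180\Gamma)\rfloor=\omega(\log d)$. Call each ordered pair $(i,j)$ of distinct elements of $[k]$ a *port*. By part 4 of the lemma, each output coordinate of $E$ holds $O(\log d)$ of the inputs $z_2,\dots,z_N$. We can therefore give the ports disjoint sets of output coordinates, with each set holding at least $\ell$ of these inputs. Let $E_{ij}(u)$ be the image under $E$ of the string that has the codeword of vertex $u$ in port $(i,j)$ and zeros elsewhere.

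A *configuration* chooses a vertex $u_i$ for each $i\in[k]$, and an oriented edge $(w_{ij},w_{ji})$ for each $i<j$. Its point is $x(\alpha,\beta)$, where
$$\alpha=\sum_i\sum_{j\ne i}E_{ij}(u_i),\qquad\beta=\sum_{i<j}\big(E_{ij}(w_{ij})+E_{ji}(w_{ji})\big).$$
Give this point weight $e^{-\varphi(\alpha)-\psi(\beta)}$. The $k+\binom k2$ choices contribute vectors in mutually orthogonal subspaces. The weight factors over the choices, because $\varphi$ and $\psi$ are sums over coordinates. We obtain an explicit $p$ on the unit ball. Its description length is polynomial in $d$, with exponent independent of $k$.

By (4), the tilted weight of a configuration is $\exp(-\frac14\|\alpha-\beta\|_S^2)$. This equals $1$ if $w_{ij}=u_i$ at every port, in which case the $u_i$ form a clique. Otherwise it is at most $e^{-\Gamma\ell/16}\le d^{-2k^2}$. There are at most $d^{k^2}$ configurations.

Let $\Pi^-$ be the projection onto the span of the $u_i^-$, so that $|\Pi^-x(\alpha,\beta)|=|\alpha-\beta|/2$. There are two cases.

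- If the graph has a $k$-clique, then $\Pi^-x=0$ with probability at least $1-d^{-k^2}$ under $p^\star$.
- If it has none, every point of the support has $s_1|\alpha-\beta|^2\ge\Gamma\ge4$. Hence $|\Pi^-x|\ge s_1^{-1/2}$.

Run the sampler with $\epsilon=s_1^{-1/2}/20$, and answer YES if $|\Pi^-\tilde x|<s_1^{-1/2}/2$. By Markov's inequality, the answer is correct with probability at least $0.98$. The exponent of the running time does not depend on $k$.

It remains to make the instance rational. Jacobi's method with rational rotations computes, in polynomial time, a rational orthogonal $U$ and a rational diagonal $D$ with $\|A_d-UDU^\top\|\le1/d$. Carry out the construction for $UDU^\top$. This changes $\Phi$ by at most $1$ and each tilted probability by a factor of at most $e^{2/d}$, so the test still succeeds. In Lemma 4.2, the prefactor in the definition of $E$ may be increased by up to $20\%$ without affecting any conclusion, so it too can be taken rational. ∎

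## 7 Conclusion

In the exact-score model, the cost of steering with a quadratic reward is $e^{\Theta(\Phi(A))}$, up to polynomial factors. The rank and the signs of the eigenvalues matter only through the spread. The resulting threshold for polynomial time persists for explicit base distributions, and for typical observations in undersampled inverse problems.

Several questions remain. Our upper and lower bounds have different constants in the exponent, and the sharp constant may depend on the signs of the eigenvalues. Theorem 5.1 uses the kernel of $M$, and we have not determined the typical-case complexity when $M$ is invertible.

Finally, Algorithm 1 relies on cancellation between very precise oracle answers, and we do not claim that it tolerates the errors of a trained network. The lower bounds have no such limitation: when $\Phi(A)$ is large, even perfectly learned scores do not permit efficient general-purpose steering.

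## Appendix A: Omitted details from Section 2

**Proof of Lemma 2.3.** The indices with $s_i>i$ form an initial segment $\{1,\dots,k\}$. Each of them has $s_i>k$. If $k\ge1$, then
$$\Phi\ge\log(k^k/k!)\ge(k-1)\log2.$$
In all cases, therefore, $k+1\le2\Phi+2\le K$. Every index $i>k$ has $s_i\le k+1\le K$. Every index $i\le k$ has $\log_+(s_i/K)\le\log(s_i/i)$. This proves part 1.

For part 2, take $K=2\Phi+2$, and call the maximum $V$. Part 1 gives $s_1\cdots s_j\le e^\Phi K^j$ for every $j$. The $j$-th elementary symmetric polynomial of $\pi$ is at most $1/j!$. Hence
$$\prod_i(1+s_i\pi_i)\le\sum_j\frac{s_1\cdots s_j}{j!}\le e^{\Phi+K},$$
so $V\le3\Phi+2$.

For the lower bound we may assume $k\ge1$, since otherwise $\Phi=0$. Choose $\pi_i=1/k$ for $i\le k$. This gives both $V\ge k\log2$ and $V\ge\Phi-\log(k^k/k!)\ge\Phi-k$. Thus $\Phi\le3V$. ∎

**Proof of Lemma 2.4.** We use the stochastic localization form of the diffusion sampler [EM22, BDDD24]. Let $X\sim q$ and $V_t=tX+B_t$, where $B$ is an independent Brownian motion. Then
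$$Y_t:=m_q(V_t,t)=\mathbb E[X\mid(V_s)_{s\le t}]$$
is a martingale in the unit ball, and $dV_t=Y_t\,dt+dB'_t$ for a Brownian motion $B'$.

Run the Euler scheme for this equation up to time $T=d/\delta^2$, with step $h=\delta^4$. Use drift $0$ in the first step and drift $\widehat m$ afterwards. Output the projection of $\widehat V_T/T$ onto the unit ball.

All drifts are bounded. By Girsanov's theorem, the KL divergence of the exact path law from that of the interpolated scheme is at most
$$\frac h2+\sum_{j=1}^{T/h-1}h\Big(\mathbb E|Y_{(j+1)h}-Y_{jh}|^2+\frac{\delta^6}d\Big)\le\frac{3h}2+\frac{T\delta^6}d=\frac52\delta^4.$$
Here we used that the expected squared martingale increments sum to at most $1$.

By Pinsker's inequality, the two projected endpoints are within $2\delta^2$ in total variation, and hence within $3\delta$ in $\mathsf W_2$. Finally, $\mathbb E|V_T/T-X|^2=d/T=\delta^2$, and projection does not increase the distance to $X$. The total error is at most $4\delta$. ∎
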